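\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Invisible bridges and the limits of cluster tree pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning a cluster tree means deciding which of its splits are real. A real split comes from a valley of low density, which has a depth and a width. How shallow a valley can be confirmed by a procedure that must not report spurious clusters?

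We determine this depth up to constants, for $\alpha$-H\"older densities, in every dimension $d\ge2$ and for every width up to a constant. Our first result is a pruning rule that improves on the known minimax rate $(\ln n/n)^{\alpha/(2\alpha+d)}$ once the valley is wider than a bandwidth. Our main result is a matching lower bound: width saves the logarithm and nothing more. Even two known boxes, divided by a valley of constant width, cannot be safely split unless the depth is of order $n^{-\alpha/(2\alpha+d)}$. The example is a random bridge, built by a Newton iteration. It stays invisible even when it is known to lie in a tube only $n^\eta$ times wider than itself, for any $\eta>0$.
\end{abstract}

\section{Introduction}
The cluster tree of a density $f$ on $\R^d$ records how the connected components (CCs) of its level sets split as the level rises. A tree built from $n$ sample points also has splits that are due to chance, and pruning is the task of undoing them. \citet{KV11} gave the first pruning method with finite sample guarantees. For $\alpha$-H\"older $f$, their pruned $k$-NN tree has no spurious clusters. It also keeps apart sets at level $\lambda$ that are divided by a valley of depth $\epsilon\gtrsim\sqrt{\ln n/k}$ and width $r\gtrsim(k/n\lambda)^{1/d}$. Raising $k$ thus trades width for depth. Their analysis stops this trade at $\epsilon\approx(\ln n/n)^{\alpha/(3\alpha+d)}$. We ask where every method has to stop.

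On the line the trade continues down to $\epsilon\approx n^{-1/2}$, because the mean of $f$ over an interval of constant length can be estimated to that accuracy. In higher dimension the obstacle is an example that Kpotufe and von Luxburg raise against pruning by cluster size: two large regions may be joined by a thin bridge. To report a split, one has to exclude every possible bridge. We show that for $d\ge2$ the smallest depth at which this can be done is of order
\begin{equation}\label{eq:rate}
\epsilon_n(r)\doteq\max\left\{n^{-\frac{\alpha}{2\alpha+d}},\ \min\left\{\Big(\frac{\ln n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\ \Big(\frac{\ln n}{nr}\Big)^{\frac{\alpha}{2\alpha+d-1}}\right\}\right\}.
\end{equation}
Width starts to help at $r=(\ln n/n)^{1/(2\alpha+d)}$ and stops helping at $r=n^{-1/(2\alpha+d)}\ln n$.

Our first contribution is a single polynomial time rule that attains (\ref{eq:rate}) for all $r$ at once (Theorem \ref{thm:upper}). It replaces the nearest neighbor ball by a neighborhood of free shape.

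Our second and main contribution is the lower bound (Theorem \ref{thm:lower}). Its difficult part is the first term of (\ref{eq:rate}), which calls for a long bridge whose signal-to-noise ratio is constant on each piece of bandwidth size. A straight bridge of this kind is easily seen. We let the bridge wander, and we make the valley floor rough in a way that cancels the trace of the bridge to first order. What remains is a second order effect, which we cancel in the same way at a larger scale, and so on (Section \ref{sec:hide}).

\subsection{Related work}
The statistical study of cluster trees goes back to \citet{H81}. \citet{CD10} proved finite sample rates in terms of depth and width, and \citet{CDKV14} extended both these rates and the pruning method of \citet{KV11}. The lower bound in these works concerns thick clusters. For a valley of constant width it gives only $\epsilon\gtrsim n^{-1/2}$. \citet{EAS19} obtain nearly parametric rates for a gap in a piecewise constant density.

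The closest result is that of \citet{WLR19}. They measure separation by depth alone and show that the minimax rate for H\"older densities is then the sup-norm rate $(\ln n/n)^{\alpha/(2\alpha+d)}$. Their estimator can also be pruned. This is the narrow valley end of (\ref{eq:rate}). \citet{KCBRW16} likewise prune with sup-norm confidence bands. For wide valleys these results leave the whole range between $n^{-1/2}$ and the sup-norm rate open.

Excluding a bridge resembles detecting a path of elevated means in a Gaussian lattice. \citet{ACHZ08} proved lower bounds for that problem with the unpredictable paths of \citet{BPP98} and \citet{HM98}. \citet{ACD11} treat bands around paths and scans over lattice animals, and our rule is a local form of such a scan. These works test against a known background. Their technique would give the first term of (\ref{eq:rate}) for $d\ge3$, if the bridge may roam over the whole valley. It does not do so in the plane, where a directed path of length $N$ from a known origin is detectable at any strength much larger than $(\ln N)^{-1/2}$ \citep{ACHZ08}. In a thin tube it misses by a power of $n$. Theorem \ref{thm:chain} shows that both obstacles disappear when the background is only known to be low.

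Besides unpredictable paths, our construction borrows two ideas. One is to match priors by polynomial approximation \citep{LNS99,CL11}. The other is to run a Newton iteration on shrinking complex domains, as in KAM theory \citep{K54}. We are not aware of an earlier lower bound that combines them.

\section{Preliminaries}
The sample $\X=\{X_1,\dots,X_n\}$ is i.i.d.\ from a distribution $\F$ with density $f$ on $\R^d$, $d\ge2$. We write $\F_n$ for the empirical distribution. Paths are continuous curves, and connected means path-connected. For $S\subset\R^d$, $S_{+r}$ is the union of the closed balls $B(x,r)$, $x\in S$.

\subsection{Cluster tree}
Let $G(\lambda)$ be the set of CCs of $\{f\ge\lambda\}$. An empirical tree is a family of graphs on sample points, indexed by a level, that grows as the level falls. The next two notions are those of \citet[Definition 6 and Theorem 2(a)]{KV11}.

\begin{definition}[Separation]
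Sets $A,A'$ are $(\epsilon,r)$-separated if some set $S$ meets all paths from $A$ to $A'$ and satisfies $\sup_{S_{+r}}f\le\inf_{A\cup A'}f-\epsilon$.
\end{definition}

\begin{definition}[Spurious clusters]\label{def:spurious}
An empirical tree has no spurious clusters if the following holds for any two distinct CCs at a common level. With $\lambda$ the minimum of $f$ over their vertices, no member of $G(\lambda)$ meets both.
\end{definition}

We isolate the decision that pruning has to make.

\begin{definition}[Pruning rule]
A pruning rule uses the sample to decide, for each level $\lambda$ and each pair $x,x'\in\X$, whether to \emph{split} the pair at level $\lambda$. On a given sample the rule is \emph{sound} if no pair split at a level $\lambda$ lies in one member of $G(\lambda)$. It \emph{resolves} $(\epsilon,r)$ if it splits every $(\epsilon,r)$-separated pair $x,x'$ at level $\min\{f(x),f(x')\}$.
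\end{definition}

The method of Kpotufe and von Luxburg is such a rule: it splits a pair that is still disconnected in the $k$-NN graph a little below $\lambda$.

\section{Algorithm}
The rule uses the constants $F,L,\alpha$ of Section \ref{sec:results}. Define $C_0$ by $L^2C_0^{2\alpha+d}=30F(d+1)$. For integers $1\le s\le\ln n$, put
\[
h_s\doteq C_0\Big(\frac{\ln n}{sn}\Big)^{1/(2\alpha+d)},\qquad \tau_s\doteq L(\sqrt d\,h_s)^\alpha,\qquad r_s\doteq\sqrt d\,(s-1)h_s .
\]
Partition $\R^d$ into a grid of half-open cubes of side $h_s$, called cells. Two cells touch if their closures meet. An \emph{$s$-animal} is a union of $s$ cells that is connected under touching.

\begin{definition}[Animal density estimate]
$f_{n,s}(x)$ is the maximum of $\F_n(W)/\vol(W)$ over the $s$-animals $W$ containing $x$.
\end{definition}

\subsection*{Pruning}
At a point of a bridge, some animal follows the bridge, so $f_{n,s}$ is high there however the bridge bends. At a point deep inside a valley, no animal can reach out of the valley, so $f_{n,s}$ is low. Either way the noise is averaged over $s$ cells while the bias is that of one cell.

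\begin{algorithm}[h]
\caption{Decide on the pair $x,x'$ at level $\lambda$}\label{alg}
\begin{algorithmic}
\IF{for some $s\le\ln n$, $\|x-x'\|>r_s$ and every path from $x$ to $x'$ meets $\{f_{n,s}<\lambda-2\tau_s\}$}
\STATE Split the pair.
\ELSE
\STATE Reconnect the pair.
\ENDIF
\end{algorithmic}
\end{algorithm}

An $s$-animal can be traversed in $2s-2$ steps from any of its cells, so a cell lies in at most $9^{ds}\le n^{3d}$ of them. Only animals containing a sample point matter, and the rule runs in polynomial time for fixed $d$. A pair that is split at one level is split at all higher levels.

\section{Results Overview}\label{sec:results}
Fix $F,L>0$ and $0<\alpha\le1$. Let $\Sigma$ be the class of densities satisfying
\begin{enumerate}
\item[(A.1)] $f\le F$;
\item[(A.2)] $|f(x)-f(x')|\le L\|x-x'\|^\alpha$ for all $x,x'\in\R^d$.
\end{enumerate}
Unless indicated otherwise, the positive constants $c,C$ and the meaning of ``large $n$'' depend only on $d,F,L,\alpha$.

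\begin{theorem}[Upper bound]\label{thm:upper}
For large $n$ and every $f\in\Sigma$, Algorithm \ref{alg} has the following properties with probability at least $1-1/n$.
\begin{enumerate}[(a)]
\item It is sound.
\item Let $r>0$, let $S$ meet every path between two points $x,x'\notin S_{+r}$, and let $\sup_{S_{+r}}f\le\lambda-C\epsilon_n(r)$. Then $x,x'$ are split at level $\lambda$. In particular the rule resolves $(C\epsilon_n(r),r)$ for all $r$.
\end{enumerate}
\end{theorem}

To obtain a tree we must also assign a level to each point. This has a separate cost, which grows with the number of points placed in the tree.

\begin{corollary}[Pruned tree]\label{cor:tree}
Let $n$ be large, $2\le m\le n$, $1/n\le\delta<1$, and $\tilde\epsilon\doteq C(\ln(m/\delta)/n)^{\alpha/(2\alpha+d)}$. There is an empirical tree $\{T(\lambda)\}$ on $X_1,\dots,X_m$ such that, for every $f\in\Sigma$, with probability at least $1-2\delta$:
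\begin{enumerate}[(a)]
\item it has no spurious clusters;
\item if $A$ is connected and $\lambda=\inf_Af$, those of $X_1,\dots,X_m$ that lie in $A$ are in one CC of $T(\lambda-\tilde\epsilon)$;
\item if $A,A'$ are $(C\epsilon_n(r)+2\tilde\epsilon,r)$-separated and $\lambda=\inf_{A\cup A'}f$, no CC of $T(\lambda-\tilde\epsilon)$ meets both.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $h=(\ln(m/\delta)/n)^{1/(2\alpha+d)}$. Let $\hat f(X_i)$ be $h^{-d}$ times the fraction of the other $n-1$ points that fall in the cube of side $h$ centered at $X_i$. By (A.1), (A.2), Bernstein's inequality and a union bound, $|\hat f(X_i)-f(X_i)|\le\tilde\epsilon$ for all $i\le m$ with probability at least $1-\delta$. The vertices of $T(\lambda)$ are the $X_i$, $i\le m$, with $\hat f(X_i)\ge\lambda$. Two of them are joined unless Algorithm \ref{alg} splits them at level $\lambda-\tilde\epsilon$. These graphs are nested.

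All vertices of $T(\lambda)$ have $f\ge\lambda-\tilde\epsilon$, so soundness gives (a). It also gives (b). In (c), all vertices of $T(\lambda-\tilde\epsilon)$ have $f\ge\lambda-2\tilde\epsilon$ and hence lie outside $S_{+r}$. By Theorem \ref{thm:upper}(b) at level $\lambda-2\tilde\epsilon$, the ends of each edge are joined by a path avoiding $S$. No sequence of edges can therefore lead from $A$ to $A'$.
\end{proof}

With $m=n$ this is the known sup-norm rate. A constant $m$ suffices to represent clusters of constant mass, and the depth required is then $O(\epsilon_n(r))$. Our main theorem shows that no less will do, even if the two clusters and their level are given to us. Let
\[
A\doteq[-4,-3]\times[-1,1]^{d-1},\qquad A'\doteq[3,4]\times[-1,1]^{d-1}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For large $n$, every $0<r\le1$ and $\epsilon=c\,\epsilon_n(r)$, there are a level $\lambda\ge c$ and two priors on $\{f\in\Sigma: f=\lambda\text{ on }A\cup A'\}$ such that:
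\begin{enumerate}[(a)]
\item under the first, $A$ and $A'$ are always $(\epsilon,r)$-separated;
\item under the second, $A\cup A'$ always lies in one member of $G(\lambda)$;
\item the two resulting laws of $\X$ are within total variation $n^{-c}$.
\end{enumerate}
Moreover, let $0<\eta<1$, and let $c$ and the threshold for $n$ depend also on $\eta$. For $r=1$, all the densities can be taken to agree outside a fixed straight tube of radius $n^{\eta-1/(2\alpha+d)}$.
\end{theorem}

\begin{corollary}[Limits of pruning]
Let $n$ be large and $0<r\le1$. Suppose that, for every $f\in\Sigma$, an empirical tree has no spurious clusters with probability at least $1-\delta$. Then there is an $f\in\Sigma$ for which $A,A'$ are $(c\epsilon_n(r),r)$-separated, and yet with probability at least $1-\delta-n^{-c}$ no level of the tree has a point of $A$ and a point of $A'$ in distinct CCs.

Likewise, a rule that is sound with probability at least $1-\delta$ throughout $\Sigma$ resolves $(c\epsilon_n(r),r)$ with probability at most $\delta+o(1)$ for some $f\in\Sigma$.
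\end{corollary}
\begin{proof}
Under the second prior, two such CCs violate Definition \ref{def:spurious}, since the minimum of $f$ over their vertices is at most $\lambda$. They therefore occur with probability at most $\delta$ under that prior, and at most $\delta+n^{-c}$ under the first. For a rule, argue in the same way with the event that a point of $A$ is split from a point of $A'$ at level $\lambda$. Both boxes contain sample points with probability $1-o(1)$.
\end{proof}

Theorem \ref{thm:lower} rests on a lattice statement of independent interest. Call two distinct sites of $\Z^2$ \emph{adjacent} if their $\ell_\infty$ distance is at most $2$. Chains and connected sets of sites refer to this adjacency. Each site $v$ has an amplitude $a_v\in[0,1]$ and yields an independent observation with density $g_{a_v}$. For a positive density $q$, let $\mathbb H_q$ be the complex Hilbert space with norm $\|\xi\|_q^2=\int|\xi|^2/q$.

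\begin{definition}[Strength]
The family $(g_a)$ has strength at most $\mu$ if $a\mapsto g_a$ extends to an entire function with values in $\mathbb H_{g_0}$ that satisfies $\|g_z\|_{g_0}^2\le e^{\mu^2|z|^2}$.
\end{definition}

The Gaussian family $\mathcal N(\mu a,1)$ is an example.

\begin{theorem}[Invisible chains]\label{thm:chain}
For $0<b\le1/3$ and $0<\eta<1$ there are $\mu_0>0$ and $N_0$, depending only on $b,\eta$, with the following property. Let $N\ge N_0$ be an integer, and let $(g_a)$ have strength at most $\mu_0$. There are a set $\B$ of sites within $\ell_\infty$ distance $N^\eta$ of the segment from $(-N,-N)$ to $(N,N)$, and two priors on $[0,1]^\B$, such that:
\begin{enumerate}[(a)]
\item under the first, all amplitudes are at most $b$;
\item under the second, a chain of sites of amplitude $1$ runs from within $N^\eta$ of one end of the segment to within $N^\eta$ of the other;
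\item the two laws of the observations are within total variation $N^{-1/2}$.
\end{enumerate}
\end{theorem}

The point is that $\mu_0$ does not depend on $N$. In the Gaussian case it is easy to see that both the unknown background and the polynomial width are needed. If the first prior were $a\equiv0$, the sum of the observations $Y_v$ would reveal the chain as soon as $\mu\gg N^{-(1-\eta)/2}$. If instead $N^\eta$ were replaced by $N^{o(1)}$, with $b<1/24$ and $\mu$ fixed, sum $\prod_v(Y_v/\mu)$ over all self-avoiding chains of $K$ sites. The mean is at most $|\B|(24b)^K$ under (a) and at least $N/2$ under (b). The variance is at most $|\B|K^2(24^2(1+\mu^{-2}))^K$. Taking $K$ to be a small multiple of $\ln N$ gives a consistent test.

\section{Analysis}
Theorem \ref{thm:upper} follows from Lemma \ref{lem:animals}. Theorem \ref{thm:chain} follows by iterating Lemma \ref{lem:step}, whose geometric input is Lemma \ref{lem:cross}. Theorem \ref{thm:lower} is derived in Section \ref{sec:dens}. Lemmas \ref{lem:animals} and \ref{lem:cross} are proved in the appendix.

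\subsection{Confirming Valleys}

\begin{lemma}\label{lem:animals}
For large $n$ and $f\in\Sigma$, with probability at least $1-1/n$, every $s$-animal $W$ with $s\le\ln n$ satisfies $|\F_n(W)-\F(W)|\le\tau_s\vol(W)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume the event of Lemma \ref{lem:animals}. Note that $f$ varies by at most $\tau_s$ on a cell.

(a) Let $P$ be a path in $\{f\ge\lambda\}$ from $x$ to $x'$, and let $\|x-x'\|>r_s$. The cells that meet $P$ are connected under touching. There are at least $s$ of them, because $\|x-x'\|_\infty>(s-1)h_s$. Each $y\in P$ thus lies in an $s$-animal all of whose cells meet $P$. On this animal $f\ge\lambda-\tau_s$, so $f_{n,s}(y)\ge\lambda-2\tau_s$. Hence no $s$ causes a split.

(b) Take the largest $s\le\ln n$ with $r_s\le r$; it exists since $r_1=0$. We claim that $5\tau_s\le C\epsilon_n(r)$. If $s=\lfloor\ln n\rfloor$, then $\tau_s=O(n^{-\alpha/(2\alpha+d)})$. Otherwise $r<r_{s+1}\le\sqrt d\,sh_s$, and the definition of $h_s$ gives $h_s^{2\alpha+d-1}=O(\ln n/(nr))$. Together with $\tau_s\le\tau_1$ this proves the claim.

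Let $y\in S$. Every cell of an $s$-animal containing $y$ has a point within $r_s$ of $y$, and so meets $S_{+r}$. Thus $f\le\lambda-4\tau_s$ on the animal, and $f_{n,s}(y)\le\lambda-3\tau_s$. Finally, the segment from $x$ to $x'$ meets $S$ and $x\notin S_{+r}$, so $\|x-x'\|>r\ge r_s$. The pair is split.
\end{proof}

\subsection{Hiding a Chain}\label{sec:hide}
We build the chain from independent pieces, called tiles, which connect to their neighbors whatever their random content. A tile comes with a parameter $z$. For $z\le b$ it is an admissible piece of background, and for $z=1$ it carries a piece of the chain.

\begin{definition}[Tile]
A tile consists of a finite set $\B\subset\Z^2$, an integer matrix $M$ such that the sets $\B+Mu$, $u\in\Z^2$, are pairwise disjoint, a family of nonempty connected subsets of $\B$ called cores, and priors $\pi_*$ and $\pi_z$, $0\le z\le1$, on $[0,1]^\B$. Write $p_*,p_z$ for the resulting densities of the observations on $\B$. We require:
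\begin{enumerate}[(i)]
\item Under $\pi_*$, and under $\pi_z$ for $z\le b$, all amplitudes are at most $b$.
\item Under $\pi_1$ the amplitudes equal $1$ on some core. For any cores $H,H'$ and adjacent $u,u'$, the set $(H+Mu)\cup(H'+Mu')$ is connected.
\item The map $z\mapsto p_z$ extends to an entire function with values in $\mathbb H_{p_*}$.
\end{enumerate}
The \emph{visibility} of the tile at radius $R$ is $\sup_{|z|\le R}\|p_z-p_*\|_{p_*}$.
\end{definition}

By analytic continuation $\int p_z=1$ for all complex $z$. A single site is a tile, with $M$ the identity, $\pi_*$ the point mass at $0$, and $\pi_z$ the point mass at $z$. At strength $\mu$ its squared visibility is at most $e^{\mu^2R^2}-1$.

To make a larger tile we lay copies of a given tile along a random cross. Crosses of neighboring tiles intersect geometrically, so they need no common endpoint that could give their position away. Their arms use sites of different parity, so the tiles remain disjoint.

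\begin{lemma}[Crosses]\label{lem:cross}
Let $\ell\ge1$ be an integer, $w=2^\ell$, $\kappa=5600\,\ell^2$, and $\Lambda=2w\left(\begin{smallmatrix}6&1\\1&6\end{smallmatrix}\right)$. There are a set of sites $U\subset[-31w,31w]^2$ with pairwise disjoint translates $U+\Lambda u$, $u\in\Z^2$, and a random nonempty connected set $\Gamma\subset U$, such that:
\begin{enumerate}[(a)]
\item $(\Gamma+\Lambda u)\cup(\Gamma'+\Lambda u')$ is connected for any two realizations $\Gamma,\Gamma'$ and adjacent $u,u'$;
\item $\rho_u\doteq\Prob(u\in\Gamma)\le4\ell/w$ for all $u$;
\item $\E\exp(|\Gamma\cap\Gamma'|/\kappa)\le2$ when $\Gamma'$ is an independent copy of $\Gamma$.
\end{enumerate}
\end{lemma}

The central lemma is next. The copies on the cross receive the parameter $z$. By analyticity, $p_z$ is very close to a signed combination of background laws. We subtract this combination from the law of the copies off the cross, so that each copy, taken alone, looks like background. The coefficients are huge, but the subtraction is legitimate once $\rho_u$ is small enough. What is left comes from pairs of copies, and is quadratic in the old visibility. The large cross costs only the factor $\kappa$, which is polylogarithmic in its size.

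\begin{lemma}[Cancellation]\label{lem:step}
Let $R'\ge1$, $\sigma>0$, $R=e^{2\sigma}R'$ and $0<b'\le\min\{b,\sigma/3\}$, and let $K\ge1$ be an integer. Put
\[
\ell=2K\lceil\log_2(100/b')\rceil,\qquad \vartheta=2(1+1/\sigma)e^{-\sigma K},
\]
and take $U,\Lambda,\kappa$ from Lemma \ref{lem:cross}. Suppose a tile with set $\B$ and matrix $M$ has visibility at most $\chi$ at radius $R$, and that $\vartheta\le1/2$ and $81\kappa\chi^2\le1$. Then there is a tile with set $\B+MU$ and matrix $M\Lambda$ whose visibility at radius $R'$ is at most
\[
\sqrt\kappa\,\vartheta\chi+81\kappa\chi^2 .
\]
\end{lemma}

\begin{proof}
\emph{Interpolation.} Let $z_i=ib'/K$ for $1\le i\le K$, and let $Q_i$ be the Lagrange polynomials of these nodes, so that $\sum_iQ_i=1$. Define
\[
q\doteq\frac12p_*+\frac1{2K}\sum_ip_{z_i},\qquad I_z\doteq\sum_iQ_i(z)\,p_{z_i}.
\]
Since $q\ge p_*/2$, we have $\|\cdot\|_q\le\sqrt2\,\|\cdot\|_{p_*}$. For $|z|\le R'$, Hermite's remainder formula reads
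\[
p_z-I_z=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\ \prod_{i=1}^K\frac{z-z_i}{\zeta-z_i}\cdot\frac{p_\zeta-p_*}{\zeta-z}\,d\zeta .
\]
Each factor of the product has modulus at most
\[
\frac{R'+b'}{R-b'}\le e^{-2\sigma}\,\frac{1+b'}{1-b'}\le e^{-2\sigma+3b'}\le e^{-\sigma}.
\]
Also $R/(R-R')\le1+1/(2\sigma)$, and $\|p_z-q\|_q\le\frac32\sqrt2\,\chi$. Hence, for $|z|\le R'$,
\begin{equation}\label{eq:interp}
\|p_z-I_z\|_q\le\vartheta\chi,\qquad\|p_z-q\|_q\le3\chi,\qquad\|I_z-q\|_q\le3\chi .
\end{equation}
For $z\in[0,1]$ we have
\[
|Q_i(z)|\le\frac{(K/b')^{K-1}}{(i-1)!\,(K-i)!}\le\frac{(2K/b')^{K-1}}{(K-1)!}\le(2e/b')^K .
\]
On the other hand $\rho_u\le4\ell2^{-\ell}\le8\cdot2^{-\ell/2}\le8(b'/100)^K$. Therefore
\begin{equation}\label{eq:pos}
\rho_u\le\frac12,\qquad\rho_u|Q_i(z)|\le8\cdot18^{-K}\le\frac1{2K}\qquad(0\le z\le1).
\end{equation}

\emph{The new tile.} Its set is the disjoint union of the copies $\B+Mu$, $u\in U$. Its translates by $M\Lambda\Z^2$ are disjoint, because the translates of $U$ by $\Lambda\Z^2$ are. Under $\pi'_*$ the copies are independent, each with prior $\frac12\pi_*+\frac1{2K}\sum_i\pi_{z_i}$. Thus $p'_*=q^{\otimes U}$.

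Under $\pi'_z$ we draw $\Gamma$ and then fill the copies independently. A copy $u\in\Gamma$ gets the prior $\pi_z$. A copy $u\notin\Gamma$ gets
\[
\frac1{1-\rho_u}\left[\frac12\pi_*+\sum_i\Big(\frac1{2K}-\rho_uQ_i(z)\Big)\pi_{z_i}\right].
\]
The weights sum to one and are nonnegative by (\ref{eq:pos}), so this is a prior. Property (i) is inherited, since all $z_i\le b$. The new cores are the sets $\bigcup_{u\in\Gamma}(H_u+Mu)$, where $\Gamma$ is a realization of the cross and the $H_u$ are old cores. They are connected and satisfy (ii), by the old (ii) and Lemma \ref{lem:cross}.

Given $\Gamma$, the observations on copy $u$ have density $q+\xi_u$, where
\[
\xi_u\doteq\one_{u\in\Gamma}\,(p_z-q)-\one_{u\notin\Gamma}\,\frac{\rho_u}{1-\rho_u}(I_z-q).
\]
So $p'_z=\E_\Gamma\bigotimes_u(q+\xi_u)$. This is a finite sum of tensor products of entire functions, which gives (iii).

\emph{Visibility.} Fix a complex $z$ with $|z|\le R'$. By construction and (\ref{eq:interp}),
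\begin{equation}\label{eq:xi}
\int\xi_u=0,\qquad\E_\Gamma\,\xi_u=\rho_u(p_z-I_z),\qquad\|\xi_u\|_q\le3\chi(\one_{u\in\Gamma}+2\rho_u).
\end{equation}
Let $\xi'_u$ be defined from an independent copy $\Gamma'$. Put $t_u=\langle\xi_u,\xi'_u\rangle_q$, $Z=|\Gamma\cap\Gamma'|$ and $\Psi(t)=e^t-1-t$. Expanding the product and bounding the terms of degree two or more by their moduli,
\begin{equation}\label{eq:second}
\|p'_z-p'_*\|^2_{p'_*}=\E\prod_u(1+t_u)-1\le\Big|\E\sum_ut_u\Big|+\E\,\Psi\Big(\sum_u|t_u|\Big).
\end{equation}
Lemma \ref{lem:cross}(c) gives $\sum_u\rho_u^2=\E Z\le\kappa$. By (\ref{eq:interp}) and (\ref{eq:xi}), the first term on the right of (\ref{eq:second}) is thus at most $\kappa\vartheta^2\chi^2$. For the second, (\ref{eq:xi}) gives
\[
\sum_u|t_u|\le81\chi^2\cdot\frac{Z+2\E[Z\mid\Gamma]+2\E[Z\mid\Gamma']+4\E Z}{9}.
\]
The function $\Psi$ is convex and increasing on $[0,\infty)$, and $\Psi(at)\le a^2\Psi(t)$ for $0\le a\le1$ and $t\ge0$. By Jensen's inequality the second term is at most
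\[
\E\,\Psi(81\chi^2Z)\le(81\kappa\chi^2)^2\,\E\,\Psi(Z/\kappa)\le(81\kappa\chi^2)^2 .
\]
Taking square roots in (\ref{eq:second}) finishes the proof.
\end{proof}

\subsubsection{Iterating the Cancellation}
Each step gives up some radius, and the total loss has to stay bounded. The last steps determine the size of the final tile, so we spend a fixed share of the radius on them. This is what keeps the strip thin.

\begin{proof}[Proof of Theorem \ref{thm:chain}]
We will choose constants $y_0\ge D\ge2$ depending only on $b,\eta$. Let $y_j=(3/2)^jy_0$, and let $J$ be the least integer with $y_J\ge\ln N$. For large $N$ we have $J\ge1$ and $y_J\le\frac32\ln N$. For $0\le j<J$ put
\[
k_j=\min\{j+1,J-j\},\qquad\sigma_j=D/k_j^2,\qquad b_j=b/k_j^2,\qquad K_j=\lceil y_j/\sigma_j\rceil .
\]
Let $\ell_j,\kappa_j,\vartheta_j$ be the quantities of Lemma \ref{lem:step} for $(\sigma,b',K)=(\sigma_j,b_j,K_j)$. Since $y_j\ge D$, we have $K_j\le2k_j^2y_j/D$. Hence, with $C_b$ depending only on $b$,
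\begin{equation}\label{eq:ell}
\ell_j\le C_bk_j^3y_j/D,\qquad\vartheta_j\le4k_j^2e^{-y_j}.
\end{equation}
As $k_j\le j+1\le y_j$, the product $k_j^2\kappa_j$ is at most $5600\,C_b^2y_j^{10}$. Whatever $D$ is, we can therefore choose $y_0\ge D$, independently of $J$, so that
\begin{equation}\label{eq:small}
85k_j^2\kappa_j\le e^{y_j/2}\qquad(0\le j<J).
\end{equation}

Set $R_J=1$ and $R_j=e^{2\sigma_j}R_{j+1}$. Then $\ln R_0\le4D\sum_{k\ge1}k^{-2}<7D$. Take $\mu_0=\frac12e^{-7D-y_0}$. Tile $0$ is the single site, and its visibility at radius $R_0$ is at most $e^{-y_0}$. Suppose tile $j$ has visibility at most $e^{-y_j}$ at radius $R_j$. By (\ref{eq:ell}) and (\ref{eq:small}), Lemma \ref{lem:step} applies. It yields tile $j+1$, with visibility at radius $R_{j+1}$ at most
\[
85k_j^2\kappa_je^{-2y_j}\le e^{-y_{j+1}} .
\]
For tile $J$ we conclude that $\|p_1-p_*\|_{p_*}\le1/N$.

We next bound the size of this tile. The matrix of tile $j$ has nonnegative entries, and both of its row sums equal $\omega_j\doteq\prod_{i<j}(14\cdot2^{\ell_i})$. The set of tile $j$ lies in $[-3\omega_j,3\omega_j]^2$, by induction, since $(3+31\cdot2^{\ell_j})\omega_j\le3\omega_{j+1}$. By (\ref{eq:ell}) and $k_j\le J-j$,
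\[
\ln\omega_J\le4\sum_{j<J}\ell_j\le\frac{4C_by_J}{D}\sum_{k\ge1}k^3(2/3)^k\le\frac{C'_b}{D}\ln N ,
\]
where $C'_b$ depends only on $b$. Choose $D=\max\{2,2C'_b/\eta\}$. Then $4\omega_J\le N^\eta$ for large $N$.

Finally, take the copies of tile $J$ indexed by $u=(i,i)$, $|i|\le N/\omega_J$. They are its translates by $(i\omega_J,i\omega_J)$, and their union $\B$ lies in the required strip. Fill them independently from $\pi_*$ to get the first prior, and from $\pi_1$ to get the second. Parts (a) and (b) follow from (i) and (ii). The $\chi^2$ divergence between the two laws is at most $(1+N^{-2})^{2N+1}-1\le4/N$. Total variation is at most half its square root, which gives (c).
\end{proof}

\subsection{Building the Densities}\label{sec:dens}
We now prove Theorem \ref{thm:lower}. Fix a density $f_0$ that satisfies (A.2) with constant $L/2$ and equals its maximum $\beta\le F/2$ throughout $[-5,5]^d$. A normalized multiple of $(1-\dist(x,[-R,R]^d))_+$ will do if $R$ is large. With $\epsilon=c\,\epsilon_n(r)$, put
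\[
h\doteq(2400\,\epsilon/L)^{1/\alpha},\qquad\lambda\doteq\beta+2\epsilon,\qquad\psi_V(x)\doteq(1-\dist(x,V)/h)_+\quad(V\subset\R^d).
\]
Both $\epsilon$ and $h$ tend to $0$, uniformly in $r$.

Every function below has the form $f_0+2\epsilon\sum\pm\psi_V$. The bumps are supported in $[-5,5]^d$, at most $300$ are nonzero at any point, and each positive bump is paired with a negative translate of itself. Each bump satisfies $|\psi_V(x)-\psi_V(x')|\le\min\{1,\|x-x'\|/h\}\le(\|x-x'\|/h)^\alpha$. So the perturbation has integral zero, H\"older constant at most $1200\,\epsilon h^{-\alpha}=L/2$, and size at most $600\,\epsilon$, which is at most $\beta/2$ for large $n$. All these functions therefore belong to $\Sigma$.

We first raise the two banks of the valley. Let $e_1,e_2$ be the first two coordinate vectors, and define
\[
E\doteq\{x:\ r+h\le|x_1|\le4,\ |x_i|\le1\text{ for }i\ge2\},\qquad f_1\doteq f_0+2\epsilon(\psi_E-\psi_{E+3e_2}).
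\]
Then $f_1=\lambda$ on $E\supset A\cup A'$. The hyperplane $S=\{x_1=0\}$ meets every path from $A$ to $A'$, and $f_1\le\beta$ on $S_{+r}$.

\subsubsection{Bridging Narrow Valleys}
Suppose the maximum in (\ref{eq:rate}) is attained by its second term. A straight bridge at a random position then suffices. For $1\le i\le m\doteq\lfloor1/(3h)\rfloor$, let
\[
P_i\doteq\{te_1+3ihe_2:|t|\le r+h\},\qquad f^{(i)}\doteq f_1+2\epsilon(\psi_{P_i}-\psi_{P_i-3e_2}).
\]
We have $f^{(i)}\ge\lambda$ on the connected set $E\cup P_i$, with equality on $A\cup A'$. Let the first prior be the point mass at $f_1$, and let the second be uniform on the $f^{(i)}$. Then (a) and (b) hold.

The differences $f^{(i)}-f_1$ have integral zero and disjoint supports. For $c\le1$, the choice of $\epsilon$ gives
\[
n\int\frac{(f^{(i)}-f_1)^2}{f_1}\le Cn\epsilon^2h^{d-1}(r+h)\le C'c^2\ln n ,
\]
with $C'$ independent of $c$. The $\chi^2$ divergence between the two laws of $\X$ is thus at most $n^{C'c^2}/m$. Since $m\ge n^{1/(4\alpha+2d)}$ for large $n$, (c) holds if $c$ is small.

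\subsubsection{Bridging Wide Valleys}
In the remaining case $\epsilon=cn^{-\alpha/(2\alpha+d)}$. We may take $r=1$, because $(\epsilon,1)$-separated sets are $(\epsilon,r)$-separated for all $r\le1$. We will use Theorem \ref{thm:chain} with $b=1/300$, $N=\lceil4/h\rceil$ and the given $\eta$, or $\eta=1/2$ if none is given. Note that $hN^\eta\to0$.

Place site $v$ at
\[
x(v)\doteq\tfrac h4\big((v_1+v_2)e_1+(v_1-v_2)e_2\big).
\]
Adjacent sites are then within distance $h$. Let $\phi_v=\psi_{B(x(v),h)}$, and let $\phi_v^-$ be its translate by $2hN^\eta e_2$. At any point, the sites with $\phi_v\ne0$ lie in a disc of radius $4\sqrt2$, so there are at most $144$ of them. For $a\in[0,1]^\B$ define
\[
f_a\doteq f_1+2\epsilon\sum_{v\in\B}a_v(\phi_v-\phi_v^-).
\]
For large $n$ the sum is supported where $|x_1|<3$ and within distance $4hN^\eta\le n^{\eta-1/(2\alpha+d)}$ of the first axis. This gives the tube, and shows that $f_a=\lambda$ on $A\cup A'$.

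Under the first prior of Theorem \ref{thm:chain}, $f_a\le\beta+2\epsilon\cdot144/300\le\lambda-\epsilon$ on $S_{+1}$. This is (a).

Under the second prior, join the points $x(v)$ of the chain by segments. The ends of this polygon have first coordinates $\pm2+o(1)$ and lie in $E$. Continue from them parallel to $e_1$ into $A$ and $A'$. The whole path stays in the slab $|x_2|\le hN^\eta/2$, where all $\phi_v^-$ vanish. On the polygon, $f_1\ge\beta$ and some $a_v\phi_v$ equals $1$. On the two continuations, $f_1=\lambda$. So $f_a\ge\lambda$ along the path, which is (b).

For (c), consider a Poisson process with intensity $2nf_a$. With $\beta'=\beta/300$ and $t=2\epsilon/\beta'\le1/2$, write
\[
f_a=\Big[f_1-\beta'\sum_v(\phi_v+\phi_v^-)\Big]+\sum_v\beta'(1+ta_v)\phi_v+\sum_v\beta'(1-ta_v)\phi_v^- .
\]
The bracket is nonnegative and does not involve $a$. By superposition, the process can be generated without knowledge of $a$ from independent counts
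\[
Y_v^\pm\sim\mathrm{Poisson}\big(\nu(1\pm ta_v)\big),\qquad\nu\doteq2n\beta'\textstyle\int\phi_v .
\]
Take $(Y_v^+,Y_v^-)$ as the observation at site $v$. Its likelihood ratio is $g_z/g_0=(1+tz)^{Y^+}(1-tz)^{Y^-}$. For complex $z$,
\[
\|g_z\|_{g_0}^2=\exp\big(\nu(|1+tz|^2+|1-tz|^2-2)\big)=\exp(2\nu t^2|z|^2).
\]
Being pointwise polynomial and locally bounded in norm, $z\mapsto g_z$ is entire. The squared strength is at most $2\nu t^2\le Cnh^d\epsilon^2=C'c^{2+d/\alpha}$, which is below $\mu_0^2$ for small $c$.

By Theorem \ref{thm:chain}, the two laws of the Poisson process are within total variation $N^{-1/2}$. The number of its points is $\mathrm{Poisson}(2n)$ whatever $a$ is, and is at least $n$ with probability at least $1/2$. On that event, $n$ of the points chosen at random form an i.i.d.\ sample from $f_a$. The two laws of $\X$ are therefore within $2N^{-1/2}\le n^{-c}$. This completes the proof of Theorem \ref{thm:lower}. \qed

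\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:animals}}
Fix $s$, and let $t=n\tau_ssh_s^d$ and $V=nFsh_s^d$. For large $n$, uniformly in $s$, we have $\tau_s\le F$ and $n\tau_sh_s^d\ge2$. In particular $2\le t\le V$. Also
\[
t^2/V\ge L^2C_0^{2\alpha+d}\ln n/F=30(d+1)\ln n .
\]
Among $n$ or $n-1$ independent points, the number that fall in a fixed $s$-animal has variance at most $V$. By Bernstein's inequality, it deviates from its mean by more than $t/2$ with probability at most $2e^{-t^2/(10V)}\le2n^{-3d-3}$.

There are infinitely many animals, so we restrict the union bound in two ways. If $n\F_n(W)>n\F(W)+t$, then $W$ contains some $X_i$, and the count of the other points in $W$ exceeds its mean by more than $t-1\ge t/2$. For each $i$, condition on $X_i$ and take a union bound over the at most $n^{3d}$ animals that contain it.

If $n\F_n(W)<n\F(W)-t$, then $W$ has a cell of mass greater than $\tau_sh_s^d\ge1/n$. There are at most $n$ such cells, and hence at most $n^{3d+1}$ such animals.

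Summing over both cases and over $s$, the failure probability is at most $4n^{-2}\ln n\le1/n$. \qed

\section{Proof of Lemma \ref{lem:cross}}
The arms of the cross are sums of independent fluctuations at dyadic scales, in the spirit of \citet{HM98}. The passage from unpredictability to few intersections is an idea of \citet{BPP98}.

\emph{Construction.} For $0\le i<\ell$, let $\gamma_i:\R\to\R$ interpolate linearly between values that are placed at the knots $2^i\Z$ and are uniform on $[0,2^i]$. All these values are independent. Each $\gamma_i$ is $1$-Lipschitz. Therefore
\[
\gamma(t)\doteq\Big\lfloor\frac1\ell\sum_{i<\ell}\gamma_i(t)\Big\rfloor,\qquad t\in\Z,
\]
takes values in $\{0,\dots,w-1\}$ and changes by at most $1$ at each step. Let $\tilde\gamma$ be an independent copy of $\gamma$. With $t,y$ ranging over the integers with $|t|\le15w$ and $0\le y<w$, define
\[
U_1=\{(2t,2y)\},\qquad U_2=\{(2y+1,2t+1)\},\qquad U=U_1\cup U_2,
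\]
\[
\Gamma=\{(2t,2\gamma(t))\}\cup\{(2\tilde\gamma(t)+1,2t+1)\}.
\]

\emph{Disjointness.} Translates of $U_1$ and $U_2$ by $\Lambda\Z^2$ differ in parity. If $U_1$ meets $U_1+\Lambda u$, the second coordinate forces $u_1+6u_2=0$. The first then forces $70w|u_2|\le60w$, so $u=0$. The case of $U_2$ is symmetric.

\emph{Connectedness and (a).} Each arm of $\Gamma$ is a chain. Let $\|u\|_\infty\le2$, so that $\|\Lambda u\|_\infty\le28w$. Draw the horizontal arm of $\Gamma$ and the vertical arm of $\Gamma'+\Lambda u$ as polygons. The first runs from abscissa $-30w$ to $30w$, with ordinates in $[0,2w-2]$. The second has abscissas in $(-30w,30w)$, and runs from an ordinate at most $1-2w$ to one at least $2w+1$. They must intersect. Each polygon has a vertex within $\ell_\infty$ distance $1$ of an intersection point, and these two vertices are adjacent. Taking $u=0$ and $\Gamma'=\Gamma$ shows that $\Gamma$ is connected. The other values of $u$ give (a).

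\emph{Part (b).} Fix $t$ and $i<\ell$. The value at a knot of $\gamma_i$ nearest to $t$ enters $\gamma_i(t)$ with weight at least $1/2$. It has no effect at times up to $t-2^{i+1}$. Conditioning on all the other knot values gives, for every $y$,
\begin{equation}\label{eq:pre}
\Prob\big(\gamma(t)=y\ \big|\ \gamma(t'),\ t'\le t-2^{i+1}\big)\le2\ell\,2^{-i}.
\end{equation}
The case $i=\ell-1$ implies (b).

\emph{Part (c).} For $1\le k\le30w$, the probability that $\gamma(t)=y$, given $\gamma$ up to time $t-k$, is at most $120\,\ell/k$. This is trivial for $k=1$. Otherwise it follows from (\ref{eq:pre}) with the largest $i<\ell$ such that $2^{i+1}\le k$. Put $G=700\,\ell^2$. Then $G$ bounds both $\sum_{k\le30w}120\,\ell/k$ and $(30w+1)\cdot4\ell/w$.

Condition on $\Gamma'$, and let $Z_1$ be the number of times at which the two horizontal arms agree. Sum over increasing $j$-tuples of such times, starting with the last time. This gives $\E\binom{Z_1}{j}\le G^j$. Hence
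\[
\E\,e^{Z_1/(8G)}\le\E\Big(1+\frac1{4G}\Big)^{Z_1}\le\sum_{j\ge0}4^{-j}=\frac43 .
\]
By parity, $|\Gamma\cap\Gamma'|$ is the sum of two independent copies of $Z_1$. Since $\kappa=8G$ and $(4/3)^2<2$, (c) follows. \qed

\end{document}
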